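# A SHORT PROOF OF CONVERGENCE FOR A HALPERN-LIONS-REICH-LIKE METHOD IN UNIFORMLY SMOOTH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping, with a fixed point, of a closed convex subset of a uniformly smooth Banach space. We give a short self-contained proof that the algorithm $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n$, with convex weights, converges in norm when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n\to\beta\in(0,1)$. The formula for the mean of a geometric distribution takes the place of Suzuki's lemma. Reich's theorem, which defines the limit, is also proved directly, without quoting the fixed point property of the space.

**Key Words and Phrases:** Halpern iteration, nonexpansive mapping, asymptotic regularity, sunny nonexpansive retraction, uniformly smooth Banach space.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25.

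## 1. Introduction

In 1967, Halpern [11] proposed to approximate fixed points by pulling each iterate slightly towards a given point. Let $C$ be a closed convex subset of a real Banach space $X$, and let $T:C\to C$ be nonexpansive, that is,
$$\|Tx-Ty\|\le\|x-y\|,\qquad x,y\in C. \tag{1.1}$$
Assume that its fixed point set $Fix(T)$ is nonempty. Given $u,x_0\in C$, Halpern's algorithm reads
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad n\ge0. \tag{1.2}$$
The basic conditions on $\{\alpha_n\}\subset(0,1)$ are

(H1) $\lim_{n\to\infty}\alpha_n=0$,

(H2) $\sum_{n=0}^\infty\alpha_n=\infty$.

Under further conditions on $\{\alpha_n\}$, strong convergence was obtained in Hilbert spaces by Halpern [11], Lions [15] and Wittmann [22], and in uniformly smooth spaces by Reich [17], Shioji and Takahashi [19] and Xu [23].

Al-Rumaih, Chebbi and Xu [1] studied the Halpern-Lions-Reich-like algorithm
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n,\qquad n\ge0, \tag{1.3}$$
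whose weights are positive and sum to one. Their main result [1, Theorem 3.2] is that, in a uniformly smooth space, (H1), (H2) and $\beta_n\to\beta\in(0,1)$ imply strong convergence. The closest earlier results are those of Chidume and Chidume [6] and Suzuki [21], where $\beta_n=(1-\alpha_n)\beta$, and of Yao, Chen and Zhou [24], where $\beta_n$ stays away from $0$ and $1$.

These proofs rest on two substantial results.

(A) Suzuki's lemma [20] gives $x_n-Tx_n\to0$. It descends from the work of Ishikawa [12] and Goebel and Kirk [9]. Saejung [18] and Aoyama and Toyoda [2] have a different argument for strongly nonexpansive mappings. That argument covers averaged mappings in uniformly convex spaces, but uniform convexity is not assumed here.

(B) Reich's theorem [17] supplies the limit point. Its usual proof (see Morales [16] and the account in [14, Section 3]) quotes Baillon's fixed point theorem for uniformly smooth spaces [3], extracts a norm convergent subsequence, and then shows that all subsequential limits agree.

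The purpose of this paper is to prove the theorem of [1] without quoting either result. We keep the customary outline and simplify these two ingredients. In Section 3, (A) is replaced by the identity $(1-\beta)^2\sum_{k\ge1}k\beta^{k-1}=1$. In Section 4, (B) is obtained, together with the fixed point it needs, from one inequality applied twice. We have not seen these two arguments elsewhere. The earlier ideas on which they draw are credited where they are used.

## 2. Preliminaries

From now on $X$ is a real uniformly smooth Banach space, and $C$ and $T$ are as above. The normalized duality map $J:X\to X^*$ is determined by $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$. We use only two textbook consequences of uniform smoothness (see [7]):

(S1) $J$ is the derivative of $\frac12\|\cdot\|^2$ and is norm-to-norm uniformly continuous on bounded sets,

(S2) $X$ is reflexive.

Call a set $K\subset C$ *invariant* if it is nonempty, closed and convex, and $T(K)\subset K$. For $v\in C$ and $t\in(0,1)$, the contraction principle gives a unique $z_t(v)\in C$ with
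$$z_t(v)=tv+(1-t)Tz_t(v). \tag{2.1}$$
This point lies in every invariant set containing $v$, since the contraction maps such a set into itself.

**Theorem 2.1** (Reich [17]). *For every $u\in C$, the limit*
$$Qu:=\lim_{t\to0}z_t(u) \tag{2.2}$$
*exists in norm, and $Q$ is a sunny nonexpansive retraction from $C$ onto $Fix(T)$.*

Here *sunny* means that $Qv=Qu$ whenever $v=Qu+\lambda(u-Qu)\in C$ with $\lambda\ge0$. The theorem is proved in Section 4, independently of Section 3.

For $p\in Fix(T)$ and $R>0$, the set $\{x\in C:\|x-p\|\le R\}$ is invariant. If $R$ is large, it contains $u$ and $x_0$, hence all $z_t(u)$ and all iterates (1.3). We may therefore assume in the proofs that **$C$ is bounded, with diameter $D$.** Then (2.1) gives
$$\|z_t(v)-Tz_t(v)\|\le tD. \tag{2.3}$$

Our only lemma is a standard estimate; compare [19, 23] and [1, (3.9)].

**Lemma 2.2.** *If $C$ has finite diameter $D$, then for $v,y\in C$ and $t\in(0,1)$,*
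$$\langle v-z_t(v),J(y-z_t(v))\rangle\le\frac Dt\,\|y-Ty\|.$$

**Proof.** Write $z=z_t(v)$. By (1.1),
$$\langle z-Tz,J(y-z)\rangle=\langle y-Ty,J(y-z)\rangle+\langle Ty-Tz,J(y-z)\rangle-\|y-z\|^2\le D\|y-Ty\|.$$
By (2.1), $v-z=\frac{1-t}{t}(z-Tz)$, and the claim follows. $\square$

## 3. Convergence of the Halpern-Lions-Reich-like Algorithm

In [1], the relation $x_n-Tx_n\to0$ is reached by introducing an auxiliary sequence, estimating its increments and invoking Suzuki's lemma. We use instead that $x_n$ is, up to a vanishing error, an average of the earlier images $Tx_{n-k}$ with geometric weights. This expansion is also the starting point of [4, 8, 5], where it leads to a double recursion and, through it, to rates of convergence.

For our purpose a single expansion suffices. The mean delay $k$ is $1/(1-\beta)$, while the length of a step is asymptotically $1-\beta$ times the residual $\|x_n-Tx_n\|$. These two factors cancel, and boundedness turns the resulting equality into a strict inequality.

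**Theorem 3.1** ([1, Theorem 3.2]). *Let $C$ be a closed convex subset of a real uniformly smooth Banach space, let $T:C\to C$ be nonexpansive with $Fix(T)\ne\emptyset$, and let $u,x_0\in C$. Suppose that*

(i) *$\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$ for all $n\ge0$,*

(ii) *$\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$,*

(iii) *$\beta_n\to\beta\in(0,1)$.*

*Then the sequence $\{x_n\}$ given by (1.3) converges in norm to $Qu$, where $Q$ is the sunny nonexpansive retraction (2.2).*

**Proof.** As explained in Section 2, we may assume that $C$ has finite diameter $D$. Put $q=Qu$.

**1.** $\|x_n-Tx_n\|\to0$. Rewrite (1.3) as
$$x_{n+1}=\beta x_n+(1-\beta)Tx_n+e_n, \tag{3.1}$$
where $e_n=\alpha_n(u-Tx_n)+(\beta_n-\beta)(x_n-Tx_n)\to0$. Let $r=\limsup_n\|x_n-Tx_n\|$. By (3.1), $\limsup_n\|x_{n+1}-x_n\|=(1-\beta)r$. Hence, for each fixed $k$,
$$\limsup_{n\to\infty}\|Tx_{n-k}-Tx_n\|\le\min\{k(1-\beta)r,\,D\}.$$
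Applying (3.1) $m$ times gives, for $n\ge m$,
$$x_n-Tx_n=\beta^m(x_{n-m}-Tx_n)+\sum_{k=1}^m\beta^{k-1}\big[(1-\beta)(Tx_{n-k}-Tx_n)+e_{n-k}\big].$$
Take norms, let $n\to\infty$, and then let $m\to\infty$:
$$r\le\sum_{k=1}^\infty(1-\beta)\beta^{k-1}\min\{k(1-\beta)r,\,D\}. \tag{3.2}$$
If $r>0$, then $D<k(1-\beta)r$ for large $k$, so the right side of (3.2) is strictly less than
$$r(1-\beta)^2\sum_{k=1}^\infty k\beta^{k-1}=r.$$
This is impossible, and so $r=0$.

**2.** $\limsup_n\langle u-q,J(x_n-q)\rangle\le0$. For each $t\in(0,1)$, Lemma 2.2 and Step 1 give
$$\limsup_{n\to\infty}\,\langle u-z_t(u),J(x_n-z_t(u))\rangle\le0.$$
As $t\to0$, this pairing tends to $\langle u-q,J(x_n-q)\rangle$ uniformly in $n$, by (2.2) and (S1). The claim follows.

**3.** $x_n\to q$. Put $d_n=\|x_n-q\|$ and fix $\varepsilon>0$. Pair the identity
$$x_{n+1}-q=\alpha_n(u-q)+\beta_n(x_n-q)+\gamma_n(Tx_n-Tq)$$
with $J(x_{n+1}-q)$. By Step 2, there is an $N$ such that
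$$d_{n+1}^2\le\alpha_n\varepsilon^2+(1-\alpha_n)d_nd_{n+1},\qquad n\ge N.$$
If $d_{n+1}>\varepsilon$, division by $d_{n+1}$ gives $d_{n+1}\le\alpha_n\varepsilon+(1-\alpha_n)d_n$. So in all cases, with $s^+=\max\{s,0\}$,
$$(d_{n+1}-\varepsilon)^+\le(1-\alpha_n)(d_n-\varepsilon)^+,\qquad n\ge N.$$
By (ii), $\prod_{n\ge N}(1-\alpha_n)=0$. Thus $\limsup_nd_n\le\varepsilon$ for every $\varepsilon>0$. $\square$

Steps 2 and 3 are a condensed form of the standard argument of [23]. The following extension, whose conclusion goes back to [24], is not needed for Theorem 3.1.

**Remark 3.2.** Condition (iii) can be weakened to $0<\liminf\beta_n\le\limsup\beta_n<1$. Only Step 1 changes. Use (3.1) with $\beta_n$ in place of $\beta$. By a diagonal argument, choose a subsequence of indices $n$ along which $\|x_n-Tx_n\|\to r$ and $\beta_{n-k}\to b_k$ for every $k\ge1$. The same expansion gives
$$r\le\sum_{k=1}^\infty\pi_k\min\{\sigma_kr,D\},\qquad \pi_k=b_1\cdots b_{k-1}(1-b_k),\quad \sigma_k=\sum_{j=1}^k(1-b_j).$$
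Since $\sum_{k\ge j}\pi_k=b_1\cdots b_{j-1}$, we have $\sum_k\pi_k\sigma_k=\sum_j\pi_j=1$. As $\pi_k>0$ and $\sigma_k\to\infty$, we again get $r=0$.

## 4. The Sunny Nonexpansive Retraction

It remains to prove Theorem 2.1. Following Reich [17] and Morales [16], we minimize an asymptotic distance. We also use Kirk's minimal invariant sets [13] and the familiar observation that asymptotic distances are constant on them (see [10]). The saving comes from inequality (4.2) below. With one anchor it produces a fixed point, and with another it gives convergence of the whole curve $z_t(u)$.

**Proof of Theorem 2.1.** In Steps 1-4 we assume that $C$ has finite diameter $D$. For $v,x\in C$ put
$$\varphi_v(x)=\limsup_{t\to0}\|x-z_t(v)\|^2.$$

**1.** *Choice of a point $w$.* Each $\varphi_v$ is convex and continuous, hence weakly lower semicontinuous. By (1.1) and (2.3), $\varphi_v(Tx)\le\varphi_v(x)$. Invariant sets are weakly compact by (S2). Consequently, the minimizers of $\varphi_v$ over an invariant set form an invariant set, and so does the intersection of a chain of invariant sets.

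By Zorn's lemma, the set of minimizers of $\varphi_u$ over $C$ contains a minimal invariant set $K$. Fix $w\in K$. The minimizers of $\varphi_w$ over $K$ must fill $K$, so $\varphi_w$ is constant on $K$. Choose $s_n\to0$ such that $y_n:=z_{s_n}(w)\in K$ converges weakly to some $y\in K$.

**2.** *The inequality.* By (S1) and the mean value theorem, there is a function $\eta$ with $\eta(\tau)\to0$ as $\tau\to0$ such that
$$\|a+\tau b\|^2\le\|a\|^2+2\tau\langle b,J(a)\rangle+\tau\eta(\tau) \tag{4.1}$$
whenever $\|a\|,\|b\|\le D$ and $0<\tau<\frac12$. Let $v\in C$, and take $a=y_n-z_t(v)$ and $b=v-y_n$. Lemma 2.2 and (2.3) give $\langle a+b,J(a)\rangle\le D^2s_n/t$, that is, $\langle b,J(a)\rangle\le D^2s_n/t-\|a\|^2$. Thus (4.1) yields
$$\|\tau v+(1-\tau)y_n-z_t(v)\|^2\le(1-2\tau)\|y_n-z_t(v)\|^2+\frac{2\tau D^2s_n}{t}+\tau\eta(\tau).$$
Let $n\to\infty$, using weak lower semicontinuity of the norm on the left and the definition of $\varphi_w$ on the right. Then let $t\to0$. We obtain, for all $v\in C$ and $0<\tau<\frac12$,
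$$\varphi_v\big(\tau v+(1-\tau)y\big)\le(1-2\tau)\limsup_{t\to0}\varphi_w(z_t(v))+\tau\eta(\tau). \tag{4.2}$$

**3.** $z_t(w)\to w$. Take $v=w$ in (4.2). The points $\tau w+(1-\tau)y$ and $z_t(w)$ lie in $K$, where $\varphi_w$ is constant. Hence
$$\varphi_w(w)\le(1-2\tau)\varphi_w(w)+\tau\eta(\tau),$$
or $2\varphi_w(w)\le\eta(\tau)$. Letting $\tau\to0$ gives $\varphi_w(w)=0$, which is the claim. It follows that $Tw=w$, by (2.3), and that $\varphi_w(x)=\|x-w\|^2$ for all $x\in C$.

**4.** $z_t(u)\to w$. Take $v=u$ in (4.2). By Step 3, the upper limit on the right equals $\varphi_u(w)$. Since $w$ minimizes $\varphi_u$ over $C$, we get
$$\varphi_u(w)\le(1-2\tau)\varphi_u(w)+\tau\eta(\tau).$$
As before, $\varphi_u(w)=0$. So the limit (2.2) exists and belongs to $Fix(T)$.

**5.** *$Q$ is a sunny nonexpansive retraction.* We return to the original set $C$ for this routine verification. If $p\in Fix(T)$, then $z_t(p)=p$, so $Qp=p$. Lemma 2.2, applied in a bounded invariant set containing $u$ and $p$, gives in the limit
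$$\langle u-Qu,J(p-Qu)\rangle\le0,\qquad u\in C,\ p\in Fix(T). \tag{4.3}$$
Adding (4.3) for the pairs $(u,Qv)$ and $(v,Qu)$ gives $\|Qu-Qv\|^2\le\langle u-v,J(Qu-Qv)\rangle$, so $Q$ is nonexpansive. If $v=Qu+\lambda(u-Qu)\in C$ with $\lambda\ge0$, the same two inequalities give
$$\|Qu-Qv\|^2\le\lambda\langle u-Qu,J(Qv-Qu)\rangle\le0.$$
Hence $Q$ is sunny. $\square$
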